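# Classification of sparse high-dimensional data when the feature blocks are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study two-class normal classification in which the features form independent blocks of size at most $d$, and the useful blocks are rare and weak. The partition into blocks is unknown, and the covariance matrices of the blocks are unknown and may be arbitrarily ill-conditioned. We find the sharp classification boundary in closed form, as a function of the shared information of the useful blocks. Not knowing the blocks costs nothing if this information is at least $(\log p)/(2n)$. Below that level the required signal strength rises, through up to three phases, to exactly $d$ times its classical value. We also find the optimal error exponent for every pattern of weak within-block correlations and every allocation of the signal within a block. A single linear classifier, which needs only the bound $d$, attains all these limits.

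**MSC2020 subject classifications:** Primary 62H30; secondary 62C20, 62H12.

**Keywords and phrases:** Rare and weak signals, unknown block structure, classification boundary, shared information, adaptive thresholding.

**Contents**

1. Introduction
2. Model and problem
3. Classification when the blocks are unknown
4. Optimality when the useful blocks have a given profile
5. Optimality when the covariance blocks are arbitrary
6. Concluding remarks
7. Proof of Lemmas

## 1. Introduction

The features recorded in a high-dimensional experiment often act in small groups. A group may separate two populations even though none of its members stands out, and a classifier that pools evidence within groups can then succeed where feature-by-feature screening fails. Pooling requires knowing the groups. In applications they usually have to be inferred from the same small training sample.

For independent features that are rare and weak, the limits of classification were found by Donoho and Jin [9], Jin [12] and Ingster et al. [11]. Fan et al. [10] treated sparse precision matrices with independently placed signals, and Moryoussef and Kipnis [15] treated many classes. Pavlenko et al. [18] introduced a model in which the signal belongs to a whole block of correlated features and is measured by the Mahalanobis distance of that block. They proved that threshold-based classifiers succeed in part of the classification region, assuming that the blocks are known.

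Methods that estimate the blocks have been proposed by Pavlenko et al. [17], Li et al. [14] and Devijver and Gallopin [8], among others. To our knowledge, it has not been determined how much any method must lose by not knowing the blocks, or how strongly the features must be correlated for the loss to vanish.

This paper answers both questions exactly. Theorem 3 gives the classification boundary with unknown blocks, with no condition on the eigenvalues of the covariance matrix. Theorem 2 gives the optimal error exponent for each individual pattern of weak signals and weak correlations. Correlations of order $\sqrt{(\log p)/n}$ have a negligible effect on the Mahalanobis distance, yet they can move the boundary by a factor of $d$, because they carry information on which features belong together.

The right measure of dependence turns out to be the *shared information* of a block. It arose in secret-key agreement (Csiszár and Narayan [6], Chan et al. [4]). It has been used for clustering by Chan et al. [5], and by Wang and Hu [20] for multi-view matching under a known normal law.

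Our classifier does not estimate the partition. It first merges strongly dependent features by canonical correlations, as in Bühlmann et al. [3]. It then thresholds a score that combines the means and the correlations of every small set of features. Screening of small sets along a known graph was studied by Jin et al. [13]. The lower bounds rest on a prior in which useless blocks imitate fragments of the useful ones.

Section 2 describes the model and the boundary, and Section 3 constructs the classifier. Sections 4 and 5 contain the main results, and Section 6 discusses their scope. Lemmas 1–6 are proved in Section 7.

We write $[\![p]\!]=\{1,\dots,p\}$ and $L=\log p$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or array and the operator norm of a matrix. A subscript $A$ denotes restriction to the indices in $A$. The standard normal cdf and density are $\Phi$ and $\varphi$. Limits are taken as $p\to\infty$, and "with high probability" means with probability tending to one, uniformly over the parameters under consideration.

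## 2. Model and problem

The training data $\mathcal T$ consist of two independent samples of size $n$, from $\Pi_1=N_p(0,\Sigma)$ and $\Pi_2=N_p(\mu,\Sigma)$. Any auxiliary randomization is included in $\mathcal T$. An independent vector $X_0$ comes from one of the two populations. A classifier $\psi=\psi(X_0;\mathcal T)\in[0,1]$ is the probability of allocating $X_0$ to $\Pi_1$. Its conditional error and its risk are
$$
\mathcal R_{\mathcal T}(\psi)=\tfrac12\mathbf E_{\Pi_2}(\psi\mid\mathcal T)+\tfrac12\mathbf E_{\Pi_1}(1-\psi\mid\mathcal T),\qquad \mathcal R(\psi)=\mathbf E\,\mathcal R_{\mathcal T}(\psi).
$$
The maximum of the two error probabilities lies between $\mathcal R$ and $2\mathcal R$, and the boundary found below applies to it as well.

Fix an integer $d\ge2$. We assume that $[\![p]\!]$ is partitioned into *blocks* of size at most $d$, that $\Sigma$ is positive definite, and that $\Sigma_{ij}=0$ when $i$ and $j$ lie in different blocks. The partition is unknown, and its blocks need not consist of consecutive indices.

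### 2.1. Asymptotic regime and sparsity assumption

We work in the regime of [18]:
$$
n=\lfloor p^\theta\rfloor,\qquad s=\lceil p^{1-\beta}\rceil,\qquad 0<\theta<1,\qquad (1-\theta)/2<\beta<1-\theta .
$$
Put $h=1-\beta-\theta$, so that $0<h<\beta$ and $\beta+h<1$. The signal strength and the shared information of a block $B$ are
$$
\Delta_B^2=\mu_B^\top\Sigma_B^{-1}\mu_B,\qquad 
I_B=\min_{|\mathcal P|\ge2}\ \frac1{2(|\mathcal P|-1)}\log\frac{\prod_{C\in\mathcal P}\det\Sigma_C}{\det\Sigma_B}.
$$
The minimum is over partitions $\mathcal P$ of $B$, and $I_B=\infty$ if $|B|=1$. Thus $I_B=0$ exactly when $B$ splits into independent parts.

For $r>0$ and $\gamma\ge0$, let $\mathbf M_p(r,\gamma)$ be the set of $(\mu,\Sigma)$ for which between $s$ and $2s$ blocks, called *useful*, satisfy
$$
n\Delta_B^2\ge2r\log p,\qquad 2nI_B\ge\gamma\log p, \tag{2.1}
$$
and $\mu_B=0$ on the other blocks. As in [11], the number of signals is specified up to a constant factor. The covariance matrices of the useless blocks are unrestricted. For $\gamma=0$ the same is true of the useful blocks.

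We also use a finer description. A *profile* of size $m\le d$ is an array $\pi=(x,y)$, with $x=(x_i)_{i\le m}$ and $y=(y_{ij})_{i<j\le m}$. A block of size $m$ has profile $\pi$ if, for some numbering of its elements,
$$
\frac{\mu_i}{\sqrt{\Sigma_{ii}}}=x_i\sqrt{\frac{2L}n},\qquad \frac{\Sigma_{ij}}{\sqrt{\Sigma_{ii}\Sigma_{jj}}}=y_{ij}\sqrt{\frac Ln}. \tag{2.2}
$$
The set $\mathbf M_p(\pi)$ is defined like $\mathbf M_p(r,\gamma)$, with (2.2) in place of (2.1).

### 2.2. Classification regions

When the blocks and $\Sigma$ are known, the classification boundary is (see [11, 18])
$$
\rho^*(\beta)=\begin{cases}\beta-(1-\theta)/2,&\beta\le3(1-\theta)/4,\\[2pt] \big(\sqrt{1-\theta}-\sqrt{1-\theta-\beta}\big)^2,&\beta>3(1-\theta)/4.\end{cases}
$$
We shall prove that with unknown blocks the boundary over $\mathbf M_p(r,\gamma)$ is
$$
\rho_d(\beta,\gamma)=\min\{d\rho^*(\beta),\ \bar\rho(\beta,\gamma)\}, \tag{2.3}
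$$
where, with $\gamma_*=\big(1-\sqrt{h/(d-\theta)}\big)^2$,
$$
\bar\rho(\beta,\gamma)=\begin{cases}\big(\sqrt{d-\theta}-\sqrt h\big)^2-(d-1)\gamma,&0\le\gamma\le\gamma_*,\\[2pt] \rho^*\big(\beta+(d-1)(1-\sqrt\gamma)^2\big),&\gamma_*<\gamma<1,\\[2pt] \rho^*(\beta),&\gamma\ge1.\end{cases}
$$
The first two expressions both equal $(1-\theta)\gamma_*$ at $\gamma_*$. Hence $\bar\rho$ is continuous in $\gamma$ and strictly decreasing on $[0,1]$. Also $\bar\rho(\beta,0)>d\rho^*(\beta)$. It follows that $\rho_d=d\rho^*$ for all small $\gamma$, and that $\rho_d=\rho^*$ if and only if $\gamma\ge1$.

The answer for $\mathbf M_p(\pi)$ is variational. Take an array $\xi=(z,u)$ and a nonempty index set $A$. For a partition $\mathcal P$ of $A$, let $u(\mathcal P)$ be the sum of $u_{ij}^2$ over the pairs $i<j$ that $\mathcal P$ separates. Define the *score*
$$
H_A(\xi)=\|z_A\|^2+\min_{\mathcal P}\big\{u(\mathcal P)-(|\mathcal P|-1)\big\}. \tag{2.4}
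$$
Here the trivial partition is allowed, so the minimum is at most zero. The *index* of a profile is
$$
\mathcal E(\pi)=\max_{A,\ \xi}\ \min\big\{h-\|\xi-\pi\|^2,\ \ h-\beta-2\|\xi-\pi\|^2+H_A(\xi)\big\}. \tag{2.5}
$$
Taking $\xi=\pi$ and $|A|=1$ gives $\mathcal E(\pi)\ge h-\beta$. Hence the maximum is attained with $\|\xi-\pi\|\le1$, and $\mathcal E$ is continuous.

Formula (2.5) can be read as follows. A useful block displays the array $\xi$ with probability about $p^{-D}$, where $D=\|\xi-\pi\|^2$. The threshold $t=H_A(\xi)$ then retains about $T=p^{1-\beta-D}$ useful sets and at most about $p^{1-t}$ sets of pure noise. The resulting squared separation is of order $T^2/(n(T+p^{1-t}))$, and its exponent is the minimum in (2.5).

## 3. Classification when the blocks are unknown

Put $n_0=\lfloor n/L\rfloor$, $n_1=n-2n_0$ and $\tau=n_0^{-1/4}$. Split each training sample into a main part of size $n_1$ and two small parts of size $n_0$.

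### 3.1. Some useful statistics

Let $S$ be the uncentred sample covariance matrix of one small part from $\Pi_1$. Start from the partition of $[\![p]\!]$ into singletons. As long as there are two groups $C,C'$ with
$$
|C|+|C'|\le d,\qquad \big\|S_C^{-1/2}S_{CC'}S_{C'}^{-1/2}\big\|>\tau,
$$
merge the first such pair. Call the final groups *atoms*. Let $\Gamma$ be the block-diagonal matrix that equals $S_C^{-1/2}$ on each atom $C$, and put $\mu'=\Gamma\mu$ and $\Sigma'=\Gamma\Sigma\Gamma$.

**Lemma 1.** *There is an event $\Omega_p$ of high probability, determined by $S$, on which the following hold for all large $p$.*

*(i) Every atom is contained in a block.*

*(ii) $\|\Sigma'-I\|\le2d\tau$.*

*(iii) If all correlations in a block are at most $\tau/2$ in absolute value, its atoms are singletons.*

Multiply all remaining training vectors by $\Gamma$. From the main parts, compute the mean $\hat\mu$ of the second sample and the usual pooled covariance matrix $\hat\Sigma$. Set
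$$
Z_i=\sqrt{n/(2L)}\ \hat\mu_i,\qquad U_{ij}=\begin{cases}\sqrt{n/L}\ \hat\Sigma_{ij},&i,j\text{ in different atoms},\\ \sqrt d,&i,j\text{ in the same atom}.\end{cases} \tag{3.1}
$$
Let $(x',y')$ be the expectation of $(Z,U)$ given $S$. Its restriction $\pi_B$ to a block $B$ is the *whitened profile* of $B$. The next lemma describes the fluctuations around it.

**Lemma 2.** *Take two normal samples of common size $n(1+o(1))$, in dimension at most $d$, whose common covariance matrix is within $2d\tau$ of $I$. Let $\zeta$ consist of the centred statistics $\sqrt{n/(2L)}\,\hat\mu_i$ and any subset of the centred statistics $\sqrt{n/L}\,\hat\Sigma_{ij}$, $i<j$. For every $\delta>0$ and all large $p$, uniformly in the parameters,*
$$
\mathbf P(\|\zeta-v\|\le\delta)\ge p^{-\|v\|^2-\delta}\quad\text{for }\|v\|\le1, \tag{3.2}
$$
$$
\mathbf P(\|\zeta\|^2\ge t)\le p^{-t+\delta}\quad\text{for }0\le t\le d. \tag{3.3}
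$$

### 3.2. Classification rule

*Screening.* For $t\in\{1/L,2/L,\dots\}\cap(0,1]$, form the family
$$
\mathcal F_t=\{A\subset[\![p]\!]:\ 1\le|A|\le d,\ H_A(Z,U)\ge t\}.
$$

*Cleaning.* One strong feature can bring many noise features into $\mathcal F_t$, so we thin the family. Let $K\le p^2$ be a power of two. While more than $K$ sets remain, pick one uniformly at random and delete every set that meets it. Let $J=J(t,K)$ be the union of the picked sets and the sets left at the end.

**Lemma 3.** *Let some indices be marked. Suppose that the initial family contains at most $K/2$ sets with no marked index, and at least $T$ disjoint sets that each have a marked index. Then, with probability at least $1-9e^{-T/(16d)}$, the number $Q$ of marked indices in $J$ satisfies*
$$
Q\ge T/(8d),\qquad |J|\le4dQ+dK.
$$

*Allocation.* Let $\tilde\mu$ and $\check\mu$ be the means of the two transformed small parts from $\Pi_2$. For each $(t,K)$ put $w_{t,K}=\tilde\mu_J/\|\tilde\mu_J\|$, extended by zero outside $J$, with $w_{t,K}=0$ if $J$ is empty. Let $\hat w$ maximize $w_{t,K}^\top\check\mu$ over these $O(L^2)$ vectors, and define
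$$
\hat\psi_p=\mathbb I\big\{\hat w^\top(\Gamma X_0-\check\mu/2)\le0\big\}. \tag{3.4}
$$
This rule does not involve $\beta$, $r$, $\gamma$ or $\pi$. For fixed $d$ it can be computed in time polynomial in $p$.

**Theorem 1.** *Let $\alpha>0$. Consider a set of parameters such that, on $\Omega_p$ and for all large $p$, at least $s$ blocks satisfy $\mathcal E(\pi_B)\ge\alpha$. Then for every $\varepsilon>0$, with high probability,*
$$
\mathcal R_{\mathcal T}(\hat\psi_p)\le\exp(-p^{\alpha-\varepsilon}).
$$

*Proof.* Condition on $S$, assume that $\Omega_p$ holds, and fix $0<\delta<\alpha/10$. For each of the $s$ blocks, let $(A_B,\xi_B)$ attain the maximum in (2.5), and put $D_B=\|\xi_B-\pi_B\|^2$. Then
$$
D_B\le h-\alpha,\qquad H_{A_B}(\xi_B)\ge\alpha+\beta-h+2D_B. \tag{3.5}
$$
A partition that separates a pair with $u_{ij}^2\ge d$ never attains the minimum in (2.4). We may therefore take $\xi_B$ equal to $\pi_B$ on pairs within an atom.

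By the pigeonhole principle, there is a $D\in[0,h-\alpha]$ such that at least $\delta s$ of these blocks have $D\le D_B\le D+\delta$. Put $t_*=\alpha+\beta-h+2D\in(\alpha,1)$, and take a grid point $t\in[t_*-2\delta,t_*-\delta]$. Mark the indices $i$ with $(x_i')^2\ge1/L$.

*Useful sets.* Since $H_{A_B}(\xi_B)\le2\|x'_{A_B}\|^2+2D_B$, relation (3.5) gives $\|x'_{A_B}\|^2\ge\alpha/2$. Thus $A_B$ has a marked index for large $p$.

The function $\min(H_A,1)$ is unchanged when its arguments are truncated at $\pm\sqrt d$, so it is uniformly continuous. Consequently $A_B\in\mathcal F_t$ whenever $(Z,U)_B$ lies in a ball around $\xi_B$ whose radius depends only on $\delta$ and $d$. By (3.2), this has probability at least $p^{-D-2\delta}$. Different blocks are independent, so with high probability $\mathcal F_t$ contains at least
$$
T=p^{1-\beta-D-3\delta}\ge p^{\theta+\alpha-3\delta}
$$
of the disjoint sets $A_B$.

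*Noise sets.* Let $A$ have no marked index. Let $\mathcal P$ be its partition by the true blocks, and put $j=|\mathcal P|$. The pairs separated by $\mathcal P$ have $y'$-value zero. If $A\in\mathcal F_t$, then $\|Z_A\|^2+U(\mathcal P)\ge t+j-1$. The centred statistics on $A$ then have norm at least $\sqrt{t+j-1}-\sqrt{d/L}$. By (3.3), this has probability at most $p^{-(t+j-1)+\delta/2}$.

At most $(2^dp)^j$ sets meet exactly $j$ blocks. The expected number of sets in $\mathcal F_t$ with no marked index is thus $O(p^{1-t+\delta/2})$. Let $K$ be the power of two in $[p^{1-t+\delta},2p^{1-t+\delta})$. By Markov's inequality, the assumptions of Lemma 3 hold with high probability, and so do its conclusions for $J=J(t,K)$.

*Separation.* Put $a=\|\mu'_J\|$, so that $a^2\ge Q/n\to\infty$. The vector $\tilde\mu$ is independent of $J$, and $\|\Sigma'\|\le2$. With high probability,
$$
\tilde\mu_J^\top\mu'_J\ge a^2/2,\qquad\|\tilde\mu_J\|^2\le2a^2+L|J|/n_0 .
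$$
Hence, for constants $c,c'>0$ that depend only on $d$,
$$
(w_{t,K}^\top\mu')^2\ge\frac{c\,Q^2}{nL^2(Q+K)}\ge\frac{c'}{L^2}\min\Big\{\frac Tn,\frac{T^2}{nK}\Big\}\ge p^{\alpha-10\delta}.
$$
The last step uses $2T^2/(nK)\ge p^{h-\beta-2D+t-7\delta}\ge p^{\alpha-9\delta}$.

By Chebyshev's inequality, with high probability $|w^\top(\check\mu-\mu')|\le1$ for all $O(L^2)$ candidates $w$. Then $\hat w^\top\mu'\ge p^{\alpha/2-5\delta}-2$, and both conditional error probabilities are at most $\Phi\big(-(\hat w^\top\mu'-1)/\sqrt8\big)$. Taking $\delta<\varepsilon/10$ completes the proof. □

## 4. Optimality when the useful blocks have a given profile

The next result shows that $\hat\psi_p$ does as well as a statistician who knows $\beta$ and the entire profile.

**Theorem 2.** *Let $\pi$ be a fixed profile.*

*(i) If $\mathcal E(\pi)<0$, then $\ \inf_\psi\sup_{\mathbf M_p(\pi)}\mathcal R(\psi)\to1/2$.*

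*(ii) If $\mathcal E(\pi)>0$, then for every $\varepsilon>0$,*
$$
\lim_{p\to\infty}\ \inf_{\mathbf M_p(\pi)}\mathbf P\Big(\mathcal R_{\mathcal T}(\hat\psi_p)\le\exp\big(-p^{\mathcal E(\pi)-\varepsilon}\big)\Big)=1, \tag{4.1}
$$
$$
\limsup_{p\to\infty}\ \sup_\psi\inf_{\mathbf M_p(\pi)}\mathbf P\Big(\mathcal R_{\mathcal T}(\psi)\le\exp\big(-p^{\mathcal E(\pi)+\varepsilon}\big)\Big)\le0.9. \tag{4.2}
$$

*Proof.* By Lemma 1, on $\Omega_p$ the atoms of every useful block are singletons, and $\pi_B\to\pi$ uniformly. Relation (4.1) follows from Theorem 1 and the continuity of $\mathcal E$.

For the lower bounds, we first reduce classification to estimation of $\mu$.

**Lemma 4.** *Let $(\mu,\Sigma)$ have a finitely supported prior with $\Sigma\succeq I/2$. Given $(\mu,\Sigma)$, let $\Xi\sim N_p(0,\Sigma-I/2)$ be independent of $\mathcal T$. Put*
$$
V_t=t\mu+\Xi,\qquad m_t=\mathbf E(\mu\mid\mathcal T,V_t),\qquad\mathcal S=\int_0^1\mathbf E\|m_t\|\,dt .
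$$
*Then every classifier $\psi$ has prior average risk at least $(1-\mathcal S)/2$. Moreover, under the prior,*
$$
\mathbf P\big(\mathcal R_{\mathcal T}(\psi)\le\Phi(-\lambda)/20\big)<0.9\quad\text{for all }\lambda>2\mathcal S .
$$

We now construct the prior. Replacing $d$ by the size of $\pi$, we may assume that $\pi$ has size $d$; the argument also covers size one. Arrange the indices in $d$ columns of $b=\lfloor p/d\rfloor$ indices each. The leftover features are taken to be independent standard normal and are ignored. A set is *transversal* if it has at most one index in each column.

Fix $\delta>0$ and a finite $\delta$-net $\mathcal G$ of $[-\|y\|-1,\|y\|+1]$. Put $\nu=3s/(2b)$ and $\eta=1/L$. We use two kinds of *pieces*, all with unit variances.

- A *useful piece* is a transversal set of size $d$ with profile $\pi$, numbered by columns. Its weight is $\nu b^{1-d}$.
- A *decoy* is a transversal set $C$ together with a profile $(0,v)$, where all $v_{ij}\in\mathcal G$. Its weight is $\eta b^{1-|C|}$ if $|C|\ge2$, and $1$ if $|C|=1$.

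A configuration $\sigma$ is a partition of the indices into pieces, and it determines $(\mu,\Sigma)$. Its prior probability is proportional to the product of the weights of its pieces. For large $p$, every configuration has $\Sigma\succ I/2$.

**Lemma 5.** *Under this prior, $(\mu,\Sigma)\in\mathbf M_p(\pi)$ with probability tending to one, and*
$$
\sup_{0\le t\le1}\mathbf E\|m_t\|^2\le p^{\mathcal E(\pi)+d^2\delta^2+o(1)} .
$$

If $\mathcal E(\pi)<0$, a small $\delta$ gives $\mathcal S\to0$, and (i) follows from Lemma 4. If $\mathcal E(\pi)>0$, take $d^2\delta^2<\varepsilon/4$ and $\lambda=p^{\mathcal E(\pi)/2+\varepsilon/4}$. For large $p$ we have $\lambda>2\mathcal S$ and $\Phi(-\lambda)/20\ge\exp(-p^{\mathcal E(\pi)+\varepsilon})$, which gives (4.2). □

**Remark 1.** If $d$ divides $p$, the lower bounds for profiles of size $d$ remain valid when every block must have exactly $d$ elements, as in [18]. Indeed, the proof of Lemma 5 shows that with high probability all but $o(p)$ indices are singletons. These can be used to pad the decoys and to form the remaining blocks.

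## 5. Optimality when the covariance blocks are arbitrary

**Theorem 3.** *Let $r>0$ and $\gamma\ge0$, and let $\rho_d$ be given by (2.3). Then*
$$
\lim_{p\to\infty}\ \sup_{\mathbf M_p(r,\gamma)}\mathcal R(\hat\psi_p)=0\qquad\text{if } r>\rho_d(\beta,\gamma),
$$
$$
\lim_{p\to\infty}\ \inf_\psi\sup_{\mathbf M_p(r,\gamma)}\mathcal R(\psi)=\tfrac12\qquad\text{if } r<\rho_d(\beta,\gamma).
$$

The proof uses the tree-packing theorem of Nash-Williams [16] and Tutte [19]. Its weighted form follows from the form for multigraphs by rational approximation.

**Fact 1.** *Suppose that $y(\mathcal P)\ge\gamma(|\mathcal P|-1)$ for every partition $\mathcal P$ of $[\![m]\!]$. Then there is a random spanning tree of $[\![m]\!]$ whose edge probabilities $f_{ij}$ satisfy $\gamma f_{ij}\le y_{ij}^2$.*

*Proof of Theorem 3.* For $k\ge1$, $\rho\ge0$ and $0\le g\le k-1$, define
$$
G_k(\rho,g)=\max\big\{(\sqrt\rho+a)^2+(\sqrt g+v)^2-(k-1)-2(a^2+v^2)\big\}, \tag{5.1}
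$$
where the maximum is over $a,v\ge0$ with $a^2+v^2\le h$ and $\sqrt g+v\le\sqrt{k-1}$.

**Lemma 6.** *Let $0\le\gamma\le1$ and $g_k=\gamma k(k-1)/d$.*

*(i) The difference $G_1(\rho,0)-(\beta-h)$ has the sign of $\rho-\rho^*(\beta)$. The difference $G_d(\rho,g_d)-(\beta-h)$ has the sign of $\rho-\bar\rho(\beta,\gamma)$.*

*(ii) If $G_k(k\rho,g_k)<\beta-h$ for $k=1$ and $k=d$, then the same holds for all $k\in[\![d]\!]$.*

We also need an expansion. Let $\Lambda\to I$ be covariance matrices of size at most $d$. Let $\Lambda_0$ be the block-diagonal part of $\Lambda$ with respect to a partition $\mathcal P$. The matrix $M=\Lambda_0^{-1/2}(\Lambda-\Lambda_0)\Lambda_0^{-1/2}$ has trace zero, so
$$
\log\frac{\det\Lambda_0}{\det\Lambda}=-\log\det(I+M)=(1+o(1))\sum_{i<j\text{ separated by }\mathcal P}\Lambda_{ij}^2 . \tag{5.2}
$$

*Upper bound.* We may assume $\gamma\le1$. By continuity, choose $r'<r$ and $\gamma'\in[0,\gamma]$, with $\gamma'<\gamma$ unless $\gamma=0$, such that $r'>\rho_d(\beta,\gamma')$. Let $B$ be a useful block of size $m$. We claim that on $\Omega_p$, for large $p$,
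$$
\|x'_B\|^2\ge r',\qquad y'(\mathcal P)\ge\gamma'(|\mathcal P|-1)\quad\text{for every partition }\mathcal P\text{ of }B. \tag{5.3}
$$
The first inequality follows from Lemma 1(ii), because $\Delta_B^2$ is invariant under $\Gamma$. If $\mathcal P$ splits an atom, then $y'(\mathcal P)\ge d$. Otherwise the determinant ratio in $I_B$ is invariant under $\Gamma$, and the second inequality follows from (2.1) and (5.2). By Theorem 1, it suffices to deduce from (5.3) a uniform positive lower bound on $\mathcal E(\pi_B)$.

Suppose first that $r'>d\rho^*(\beta)$. By Lemma 6(i), there is an $a\in[0,\sqrt h)$ with $(\sqrt{r'/d}+a)^2-2a^2>\beta-h$. Choose $i\in B$ with $(x_i')^2\ge r'/d$. In (2.5), take $A=\{i\}$ and obtain $\xi$ by increasing $|x_i'|$ by $a$. This gives the required bound.

Suppose next that $r'>\bar\rho(\beta,\gamma')$, and put $g=\gamma'(d-1)$. By Lemma 6(i), there is a feasible $(a,v)$ with $a^2+v^2<h$ at which the objective of $G_d(r',g)$ has a value $G>\beta-h$. Define $w\in[\gamma',1]$ by $\sqrt w=\sqrt{\gamma'}+v/\sqrt{d-1}$. With $f_{ij}$ from Fact 1, set
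$$
z=(1+a/\|x'_B\|)\,x'_B,\qquad u_{ij}^2=(y'_{ij})^2+(w-\gamma')f_{ij},\qquad u_{ij}y'_{ij}\ge0 .
$$
Since $(y_{ij}')^2\ge\gamma'f_{ij}$, we have $(u_{ij}-y'_{ij})^2\le(\sqrt w-\sqrt{\gamma'})^2f_{ij}$. The $f_{ij}$ sum to $m-1$, so $\xi=(z,u)$ satisfies $\|\xi-\pi_B\|^2\le a^2+v^2$.

Every spanning tree has at least $|\mathcal P|-1$ edges separated by $\mathcal P$. Hence $u(\mathcal P)\ge w(|\mathcal P|-1)$, and
$$
H_B(\xi)\ge(\sqrt{r'}+a)^2-(d-1)(1-w)=G+2(a^2+v^2).
$$
Therefore $\mathcal E(\pi_B)\ge\min\{h-a^2-v^2,\ G-(\beta-h)\}>0$.

*Lower bound.* Choose $r'>r$ and $\gamma'>\gamma$ with $r'<\rho_d(\beta,\gamma')$. Let $\pi$ be the profile of size $d$ with $x_i=\sqrt{r'/d}$ and $y_{ij}=\sqrt{2\gamma'/d}$. A partition of $[\![d]\!]$ into $j\ge2$ parts separates at least $j(d-1)/2\ge(j-1)d/2$ pairs. By (5.2), $\mathbf M_p(\pi)\subset\mathbf M_p(r,\gamma)$ for large $p$. By Theorem 2(i), it suffices to show that $\mathcal E(\pi)<0$.

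Suppose not. Then some $A$ and $\xi=(z,u)$ satisfy $D=\|\xi-\pi\|^2\le h$ and $H_A(\xi)-2D\ge\beta-h$.

If $\gamma'\ge1$, the bound $H_A(\xi)\le(\sqrt{r'}+\sqrt D)^2$ gives $G_1(r',0)\ge\beta-h$. This contradicts $r'<\rho^*(\beta)$.

If $\gamma'<1$, put $k=|A|$, $g_k=\gamma'k(k-1)/d$, and
$$
a=\|z_A-x_A\|,\qquad v=\min\big\{\|u_A-y_A\|,\ \sqrt{k-1}-\sqrt{g_k}\big\}.
$$
Using only the trivial partition and the partition into singletons in (2.4), we get
$$
H_A(\xi)\le\big(\sqrt{kr'/d}+a\big)^2+(\sqrt{g_k}+v)^2-(k-1).
$$
Since $a^2+v^2\le D$, it follows that $G_k(kr'/d,g_k)\ge\beta-h$. This contradicts Lemma 6. □

**Remark 2.** The proof explains the phases of (2.3). Where $\rho_d=d\rho^*$, it is optimal to screen the whitened features one at a time. On the second branch of $\bar\rho$, the rule relies on the fraction $p^{-(d-1)(1-\sqrt\gamma)^2}$ of useful blocks whose sample correlations happen to remove the penalty in (2.4). On the first branch, which is visible only for some $(\theta,\beta,d)$, the retained blocks still carry a penalty. Their correlations alone are matched by far more than $p$ spurious sets, and the class labels are needed to single them out.

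**Remark 3.** The numerical study in [18] uses $\theta=0.5$, $\beta=0.375$ and $d=3$, so that $\rho^*=0.125$. With unknown blocks, the boundary equals $0.375$ up to $\gamma\approx0.566$. It falls linearly to about $0.301$ at $\gamma_*\approx0.603$, and reaches $0.125$ at $\gamma=1$. At the value $r=0.25$ used there, the limiting minimax risk jumps from $1/2$ to $0$ at $\gamma\approx0.636$.

## 6. Concluding remarks

Not knowing the blocks multiplies the required signal strength by $\rho_d(\beta,\gamma)/\rho^*(\beta)\in[1,d]$. For equicorrelated blocks of size $d$, this factor reaches one at the correlation $\sqrt{2(\log p)/(nd)}$. When $d\ge3$, about $p^{2-2/d}\gg p$ pairs of independent features are expected to have sample correlations that large. The blocks can therefore be fully exploited while their individual correlations are still outnumbered by spurious ones.

If the blocks are known, they can be used as the atoms. Then (5.3) holds with $\gamma'=1$, and (3.4) succeeds for all $r>\rho^*(\beta)$ with unknown $\Sigma$. This includes the region $r\le\beta+\theta/2$ that was studied numerically in [18].

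The results are asymptotic, assume fixed $d$, and exclude points on the boundary. The screening step examines $O(p^d)$ sets, and we do not know whether a much faster rule attains (2.3). The lower bounds use the freedom to choose the useless blocks. We have not determined whether the boundary for $0<\gamma<1$ is lower when every block, useful or not, must have size $d$ and satisfy $2nI_B\ge\gamma\log p$.

## 7. Proof of Lemmas

*Proof of Lemma 1.* Put $\delta_p=L/\sqrt{n_0}=o(\tau)$. Let $\Omega_p$ be the event that
$$
(1-\delta_p)\Sigma_A\preceq S_A\preceq(1+\delta_p)\Sigma_A\quad\text{for all }|A|\le d. \tag{7.1}
$$
The entries of $\Sigma_A^{-1/2}S_A\Sigma_A^{-1/2}-I$ are averages of $n_0$ independent centred subexponential variables whose laws do not depend on $\Sigma$. Bernstein's inequality gives $\mathbf P(\Omega_p^c)=O(p^de^{-cL^2})=o(1)$.

Suppose that two groups $C,C'$ with $|C|+|C'|\le d$ lie in different blocks. By (7.1), their largest sample canonical correlation is at most $\delta_p/(1-\delta_p)<\tau$, so they are not merged. This proves (i) by induction.

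Two atoms in the same block $B$ have total size at most $d$ and were not merged. Hence $(\Gamma S\Gamma)_B$ has identity diagonal blocks, and off-diagonal blocks of norm at most $\tau$. It is therefore within $(d-1)\tau$ of $I$, and (7.1) gives (ii).

In (iii), the first merge inside the block would join two singletons. By (7.1), their sample correlation is at most $\tau/2+O(\delta_p)<\tau$ in absolute value, so no merge occurs. □

*Proof of Lemma 2.* Consider any sequence of admissible parameters along which $\zeta$ has a fixed index set. The mean part of $\zeta$ is normal with covariance $(I+o(1))/(2L)$. It is independent of the covariance part, whose entries are distributed as
$$
\sqrt{n/L}\ N^{-1}\sum_{l=1}^N(W_{li}W_{lj}-\mathbf EW_{li}W_{lj}).
$$
Here $N\sim2n$, and the $W_l$ are independent centred normal vectors with covariance $I+o(1)$. The products $W_{li}W_{lj}$, $i<j$, have covariance matrix $I+o(1)$ and uniformly bounded exponential moments near zero.

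Since $\sqrt{nL}/N\to0$, a second-order expansion of the cumulant generating function gives, for every fixed vector $\lambda$,
$$
L^{-1}\log\mathbf E\exp(L\lambda^\top\zeta)\to\|\lambda\|^2/4 .
$$
By the Gärtner–Ellis theorem ([7], Theorem 2.3.6), $\zeta$ satisfies the large deviation principle with speed $L$ and rate function $\|v\|^2$. This gives (3.2) and (3.3) for fixed $v$ and $t$. Uniformity follows by passing to subsequences along which $v$ and $t$ converge. □

*Proof of Lemma 3.* At each step, the picked set has a marked index with conditional probability at least $1/2$. Extend this sequence of indicators by ones after the procedure stops. By the Azuma–Hoeffding inequality, the first $j$ indicators sum to less than $j/4$ with probability at most $e^{-j/8}$. Thus, with probability at least $1-9e^{-T/(16d)}$, this happens for no $j\ge T/(2d)$.

Let $m$ be the number of steps. The picked sets are disjoint, so if $m\ge T/(2d)$, then $Q\ge m/4\ge T/(8d)$. If $m<T/(2d)$, the picked sets cover fewer than $T/2$ indices. At least $T/2$ of the given disjoint sets then survive, so $Q\ge T/2\ge m$. In both cases $|J|\le dm+dK\le4dQ+dK$. □

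*Proof of Lemma 4.* Let $F(\mathcal T,v)$ be bounded and smooth in $v$, with $\|\nabla_vF\|\le c$. As in the dynamic formulation of optimal transport [2], we differentiate along the path:
$$
\frac d{dt}\mathbf EF(\mathcal T,V_t)=\mathbf E\,\mu^\top\nabla_vF(\mathcal T,V_t)=\mathbf E\,m_t^\top\nabla_vF(\mathcal T,V_t).
$$
Hence
$$
\mathbf EF(\mathcal T,V_0)-\mathbf EF(\mathcal T,V_1)\le c\,\mathcal S. \tag{7.2}
$$
Let $W\sim N_p(0,I)$ be independent of everything else. We may represent $X_0$ as $V_0+W/\sqrt2$ under $\Pi_1$, and as $V_1+W/\sqrt2$ under $\Pi_2$. Put $g(\mathcal T,v)=\mathbf E_W\psi(v+W/\sqrt2;\mathcal T)$.

The derivative of $g$ in a unit direction $e$ is $\sqrt2\,\mathbf E_W(\psi\,e^\top W)$. Among functions $\psi\in[0,1]$ with a given mean, this is maximized by the indicator of a half-space. Thus (cf. [1])
$$
\|\nabla_vg\|\le\sqrt2\,\varphi(\Phi^{-1}(g))\le1 .
$$
The average risk equals $\frac12\{1-\mathbf Eg(\mathcal T,V_0)+\mathbf Eg(\mathcal T,V_1)\}$. So (7.2) with $F=g$ proves the first claim.

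For the second claim, take $F=\tanh(\Phi^{-1}(g)/\lambda)$, for which $c=\sqrt2/\lambda$. If $g(\mathcal T,\cdot)$ is identically $0$ or $1$, set $F=-1$ or $F=1$, respectively. Suppose that $\mathcal R_{\mathcal T}(\psi)\le\Phi(-\lambda)/20$ with probability at least $0.9$. By the conditional Markov inequality, with probability at least $0.8$ both $g(\mathcal T,V_0)\ge\Phi(\lambda)$ and $g(\mathcal T,V_1)\le\Phi(-\lambda)$. The left side of (7.2) is then at least $0.8\cdot2\tanh1-0.2\cdot2>0.8$. This is impossible when $\lambda>2\mathcal S$. □

*Proof of Lemma 5.* Constants in this proof may depend on $d$, $\pi$ and $\delta$.

*Step 1: the number of useful pieces.* Dissolving a piece into singletons shows that its prior probability equals its weight times the probability that all its indices are singleton decoys. Hence a given index fails to be a singleton decoy with probability $O(\eta+\nu)=o(1)$. The number $M$ of useful pieces therefore satisfies $\mathbf EM=(1-o(1))\nu b$. Dissolving two pieces gives $\mathbf EM(M-1)\le(\nu b)^2$. Since $\nu b=3s/2$, Chebyshev's inequality yields $\mathbf P(s\le M\le2s)\to1$.

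*Step 2: posterior odds.* Fix $t\in[0,1]$, and let $Y$ consist of the two samples and $V_t$. Write $Y_A$ for the part of $Y$ that concerns the features in $A$. Given $\sigma$, the parts that belong to different pieces are independent.

For a transversal set $A$, let $f_A$ be the density of $Y_A$ when $A$ lies in a useful piece. This density does not depend on the rest of that piece. A *splitting* $\omega$ of $A$ is a partition of $A$ into decoys. Write $|\omega|$ for the number of its decoys and $\phi_\omega$ for the corresponding density of $Y_A$.

Fix an index $i$. Let $\mathcal H_i$ be the sigma-field generated by $Y$ and by the list of useful pieces that do not contain $i$. For a transversal set $B'\ni i$ of size $d$, put
$$
q(B')=\mathbf P(B'\text{ is a useful piece}\mid\mathcal H_i),\qquad q_i=\sum_{B'\ni i}q(B')\le1 .
$$
Replacing the useful piece $B'$ by a given splitting $\omega$ is an injective map on configurations, and it preserves the list. The weights of the decoys in $\omega$ have product at least $\eta^db^{|\omega|-d}$. Bayes' formula therefore gives, simultaneously for all splittings $\omega$ of $B'$,
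$$
q(B')\le\nu\eta^{-d}\,b^{1-|\omega|}\,\frac{f_{B'}(Y_{B'})}{\phi_\omega(Y_{B'})}. \tag{7.3}
$$
By Jensen's inequality and the tower property,
$$
\mathbf E\,m_{t,i}^2\le\frac{2L\|x\|^2}n\,\mathbf Eq_i^2=\frac{2L\|x\|^2}n\sum_{B\ni i}\mathbf E\big[\mathbb I(B\text{ is a useful piece})\,q_i\big]. \tag{7.4}
$$

*Step 3: summing over competing pieces.* Condition on a configuration $\sigma$ with a useful piece $B\ni i$, and on $Y_B$. Fix $A$ with $i\in A\subset B$, and consider the sets $B'$ with $B'\cap B=A$. If $B'$ meets another useful piece of $\sigma$, then $q(B')=0$.

Otherwise, the decoys of $\sigma$ restrict to a splitting $\omega'$ of $B'\setminus A$, with $j=|\omega'|\ge0$ parts. The conditional density of $Y_{B'\setminus A}$ is exactly $\phi_{\omega'}$. For any splitting $\omega$ of $A$, apply (7.3) to $\omega\cup\omega'$ and integrate over $Y_{B'\setminus A}$. The factor $\phi_{\omega'}$ cancels, and $f_{B'}$ integrates to $f_A$. Thus
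$$
\mathbf E\big(q(B')\mid\sigma,Y_B\big)\le\nu\eta^{-d}\,b^{1-|\omega|-j}\,\frac{f_A(Y_A)}{\phi_\omega(Y_A)} .
$$
There are at most $(2^dp)^j=O(b^j)$ sets $B'$ with a given $j$. The conditional expectation of $\sum_{B'\cap B=A}q(B')$ is consequently at most
$$
\Psi_A=\min\Big\{1,\ c\,\nu\eta^{-d}\min_\omega b^{1-|\omega|}\frac{f_A(Y_A)}{\phi_\omega(Y_A)}\Big\},
$$
for a constant $c$. By Step 1, the index $i$ lies in a useful piece with probability at most $\nu$. Summing (7.4) over $i$ gives
$$
\mathbf E\|m_t\|^2\le p^{h+o(1)}\max_A\mathbf E_{f_A}\Psi_A . \tag{7.5}
$$

*Step 4: the likelihood ratios.* Let $\bar X_1$, $\bar X_2$ and $\hat\Sigma$ be the means and the pooled covariance matrix of the two full, untransformed samples on $A$. Put
$$
z=\sqrt{n/(2L)}\,\bar X_2,\qquad u_{jk}=\sqrt{n/L}\,\hat\Sigma_{jk},\qquad\xi=(z,u),\qquad D=\|\xi-\pi_A\|^2,
$$
where $\pi_A$ is the restriction of $\pi$ to the columns of $A$. Let $\Omega'$ be the event that $D\le1$ and that $|V_{t,j}|$, $\sqrt n|\bar X_{1,j}|$ and $\sqrt n|\hat\Sigma_{jj}-1|$ are at most $L$ for all $j\in A$. By (3.3) and normal and chi-square tail bounds, under $f_A$,
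$$
\mathbf P(\Omega'^{\,c})\le p^{-1+o(1)},\qquad\mathbf E\big[p^D\,\mathbb I(D\le1)\big]\le p^{o(1)}. \tag{7.6}
$$

Take any bounded profile $\pi^\circ=(x^\circ,y^\circ)$ on $A$, with mean $\mu^\circ$ and covariance matrix $I+R$. The log-likelihood ratio of the two samples, relative to standard normal noise, is
$$
-n\log\det(I+R)-n\operatorname{tr}\big\{((I+R)^{-1}-I)S^\circ\big\}+n(\mu^\circ)^\top(I+R)^{-1}(\bar X_2-\mu^\circ/2).
$$
Here $S^\circ$ is the uncentred second-moment matrix of all $2n$ vectors, and $S^\circ=\hat\Sigma+O(L^2/n)$ on $\Omega'$. We have $\operatorname{tr}R=0$ and $\|R\|=O(\sqrt{L/n})$. On $\Omega'$ the expression therefore equals
$$
n\operatorname{tr}(R\hat\Sigma)-\tfrac n2\operatorname{tr}R^2+n(\mu^\circ)^\top\bar X_2-\tfrac n2\|\mu^\circ\|^2+o(1)=L\big(\|\xi\|^2-\|\xi-\pi^\circ\|^2\big)+o(1).
$$
The vector $V_{t,A}$ adds $O(L^2\sqrt{L/n})=o(1)$ to the log-likelihood ratio, uniformly in $t$.

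Given a partition $\mathcal P$ of $A$, choose the splitting $\omega$ with these parts whose entries $v_{jk}$ are within $\delta$ of $u_{jk}$. Its profile $\pi^\circ$ satisfies $\|\xi-\pi^\circ\|^2\le\|z\|^2+u(\mathcal P)+d^2\delta^2$. Apply the expansion to $\pi_A$ and to $\pi^\circ$, and minimize over $\mathcal P$. On $\Omega'$ we obtain
$$
p^h\Psi_A\le p^{\,h+\min\{0,\ -\beta+H_A(\xi)-D\}+d^2\delta^2+o(1)}\le p^{\,\mathcal E(\pi)+D+d^2\delta^2+o(1)} .
$$
The last inequality is (2.5), with $\xi$ extended by $\pi$ outside $A$. Since $h-1<\mathcal E(\pi)$, the lemma follows from (7.5) and (7.6). □

*Proof of Lemma 6.* (i) The function $G_k$ is continuous, strictly increasing and unbounded in $\rho$, and $G_k(0,g)\le0$. Hence the equation $G_k=\beta-h$ has a unique root, which we must identify. The objective in (5.1) equals
$$
2(\rho+g)-(k-1)-(a-\sqrt\rho)^2-(v-\sqrt g)^2 . \tag{7.7}
$$
For $k=1$ the equation is $2\rho-(\sqrt\rho-\sqrt h)_+^2=\beta-h$, and its root is $\rho^*(\beta)$.

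Let $k=d$, $g=g_d=\gamma(d-1)$ and $\kappa=(d-1)(1-\sqrt\gamma)^2$. The second constraint in (5.1) reads $v\le\sqrt\kappa$. First drop it. At the root of the relaxed equation we have $\rho+g>h$, since otherwise (7.7) is negative. The relaxed maximizer is then
$$
(a,v)=\sqrt{h/(\rho+g)}\ (\sqrt\rho,\sqrt g),
$$
and the equation becomes $(\sqrt{\rho+g}+\sqrt h)^2=d-\theta$. If $\gamma\le\gamma_*$, its solution $\rho=(\sqrt{d-\theta}-\sqrt h)^2-g$ is positive, has $\rho+g>h$, and gives $v\le\sqrt\kappa$. It is therefore the root of the original equation.

Now let $\gamma>\gamma_*$, so that $\kappa<h$. Suppose that the maximizer at the root had $v<\sqrt\kappa$. By concavity it would also solve the relaxed problem, and the formulas above would force $\gamma<\gamma_*$. Hence $v=\sqrt\kappa$, and the equation is
$$
\max_{0\le a\le\sqrt{h-\kappa}}\big\{(\sqrt\rho+a)^2-2a^2\big\}=(\beta+\kappa)-(h-\kappa).
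$$
This is the equation for $k=1$ with $\beta+\kappa$ in place of $\beta$. Its root is $\rho^*(\beta+\kappa)$.

(ii) Write $O_k(a,v)$ for the objective of $G_k(k\rho,g_k)$. Assume that $G_1(\rho,0)<\beta-h\le G_k(k\rho,g_k)$ for some $2\le k<d$. We show that $G_{k+1}((k+1)\rho,g_{k+1})\ge\beta-h$. The claim then follows by induction.

Let $(a,v)$ maximize $O_k$. By (7.7), $v\le\sqrt{g_k}$. If $\sqrt{g_{k+1}}+v\ge\sqrt k$, take $v'=\sqrt k-\sqrt{g_{k+1}}\in[0,v]$. Then $(a,v')$ is feasible for $k+1$ and $O_{k+1}(a,v')\ge O_k(a,v)$, as required.

Otherwise $(a,v)$ is itself feasible for $k+1$. Put
$$
c=\frac{g_k}{k-1},\qquad q=\frac{v\sqrt{g_k}}{k-1}\le c,\qquad\ell=a\sqrt\rho .
$$
The inequality $O_1(\sqrt h,0)<\beta-h$ gives $(\sqrt\rho+\sqrt h)^2<1$, and hence $1-\rho\ge2\ell$. Divide the inequality $O_k(a,v)-O_1(a,0)>0$ by $k-1$, and use $(\sqrt{g_k}+v)^2-2v^2\le(k-1)\min\{2c,c+2q\}$. This gives
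$$
\rho+\frac{2\ell}{\sqrt k+1}+\min\{2c,\ c+2q\}>1 . \tag{7.8}
$$
In particular, $\ell\le c(\sqrt k+1)/\sqrt k$. Using (7.8) again, together with $\sqrt{k^2-1}-k+1\ge\sqrt3-1$, we obtain
$$
\begin{aligned}
O_{k+1}(a,v)-O_k(a,v)&=\rho-1+\frac{2\ell}{\sqrt{k+1}+\sqrt k}+2c+2q\big(\sqrt{k^2-1}-k+1\big)\\
&\ge c-(4-2\sqrt3)\,q-\frac{2\ell(\sqrt{k+1}-1)}{(\sqrt k+1)(\sqrt{k+1}+\sqrt k)}\\
&\ge c\Big(2\sqrt3-3-\frac1{\sqrt{k+1}+1}\Big)\ \ge\ 0 .
\end{aligned}
$$
The last inequality holds because $2\sqrt3-3>0.46$ and $1/(\sqrt3+1)<0.37$. □
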